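# Oracles and Anomalies in the Synthesis of Language Learners

Claude

*Autonomous unpublished manuscript*

Osherson, Stob, and Weinstein proved that no program turns every pair of r.e. indices into a machine identifying the two languages from text. We show that their theorem holds relative to an oracle exactly when the oracle is not high, and that a high oracle suffices for all identifiable r.e. collections at once. Without an oracle, one program still succeeds on all these collections, provided that its conjectures may keep changing and may each contain finitely many extra elements. The number of errors admits no recursive bound. More generally, we determine the oracles that permit synthesis for eight promises about the input collection and five criteria of success.

*Contents.* 1. Preliminaries. 2. Promises and oracles. 3. Performability with finitely many anomalies. 4. Convergent synthesis. 5. Bounded anomalies. 6. Vacillation. 7. Behaviorally correct promises. 8. Behaviorally correct promises with anomalies. 9. Concluding remarks.

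A synthesizer receives a program listing grammars for a collection of languages, and must supply a learner for that collection. Osherson, Stob, and Weinstein (1988; henceforth OSW) showed that this cannot be done for lists of two grammars, and hence cannot be done under the promise that the collection is identifiable (their Proposition 3A and Corollary 3A). We ask how much must be conceded to make synthesis possible. Three things are allowed to vary:

— the promise made about the collection;

— the criterion that the synthesized learner must meet;

— the oracle that this learner may consult while it runs.

Two earlier studies are closest to ours. Baliga, Case, and Jain (1999) obtained synthesizers for restricted kinds of input by relaxing the criterion. For example, finite lists of grammars yield vacillatory learners, and lists of decision procedures satisfying Angluin's tell-tale condition yield behaviorally correct learners. They also proved lower bounds for such results. Stephan and Terwijn (1999) showed that a high oracle is necessary and sufficient for learning from an upper bound on a grammar. They showed further that universal learning from an arbitrary, possibly noneffective, set of indices requires $0''$ and can be done with it.

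Our principal positive result applies to *every* identifiable r.e. collection. The collection may be infinite, its languages may be nonrecursive, and no oracle is used. The price is that the synthesized learner is only behaviorally correct up to finitely many anomalies (Proposition 3A). This is one entry in a classification of forty synthesis problems by the oracles that solve them (Proposition 2A). To our knowledge the synthesizer and the classification are new. Earlier special cases and borrowed techniques are credited where they occur.

## 1. Preliminaries

Our notation is largely that of OSW. The natural numbers are denoted $N$, and $\phi_i$, $W_i$, $D_i$ are standard indexings of the partial recursive functions, the r.e. sets ("languages"), and the finite sets. The finite sets $W_{i,s}$ increase effectively to $W_i$. Pairs and triples are coded by recursive bijections $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot,\cdot\rangle$. We write $Y=^0Z$ for equality, and $Y=^*Z$ when the symmetric difference $Y\triangle Z$ is finite. The letter $a$ ranges over $\{0,*\}$. "Almost all" means "all but finitely many."

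The halting set is $K$, the jump of $A$ is $A'$, and $0^{(n)}$ is the $n$th jump of the empty set. A set $A$ is *high* if $A'\ge_T0''$; we do not require $A\le_TK$. We freely use Post's theorem, the limit lemma, and the following facts (see Soare, 1987). The set $\{x\mid W_x\text{ is infinite}\}$ is $\Pi_2$-complete, and this relativizes. The set $\{x\mid W_x\text{ is cofinite}\}$ is $\Sigma_3$-complete.

A *text* for $L$ is an infinite sequence with range $L$. Thus the empty language has no text and places no demand on a learner. The first $n$ terms of a text $t$ form $t[n]$. The set of finite sequences is SEQ. Length, range, and concatenation are written $\mathrm{lh}$, $\mathrm{rng}$, and $\wedge$. We say that $\sigma$ is *in* $L$ if $\mathrm{rng}(\sigma)\subseteq L$.

**Definition 1A** (Gold, 1967; Case and Lynes, 1982; Osherson and Weinstein, 1982; Case, 1999). Let $\theta$ be a partial function from SEQ to $N$ that is defined on all initial segments of a text $t$.

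(i) $\theta$ *$\mathrm{BC}^a$-identifies* $t$ if $W_{\theta(t[n])}=^a\mathrm{rng}(t)$ for almost all $n$.

(ii) $\theta$ *$\mathrm{FEX}^a$-identifies* $t$ if, in addition, $\{\theta(t[n])\mid n\in N\}$ is finite.

(iii) $\theta$ *$\mathrm{EX}^a$-identifies* $t$ if, in addition, $\theta(t[n])$ is eventually constant.

For any of these criteria $I$, $\theta$ *$I$-identifies* a language if it $I$-identifies all its texts, and a collection if it $I$-identifies all its members. A collection is *$I$-identifiable* if some partial recursive function $I$-identifies it.

The superscript $0$ is usually dropped. Identification in the sense of OSW is EX-identification.

We may assume that learners are total. Indeed, replace $\theta(\sigma)$ by $\theta(\sigma[m])$ for the greatest $m\le\mathrm{lh}(\sigma)$ at which the computation halts within $\mathrm{lh}(\sigma)$ steps, and by $0$ if there is no such $m$. This preserves each criterion, uniformly and relative to any oracle.

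**Lemma 1A** (after Blum and Blum, 1975). *Let a total function $\theta$ $\mathrm{BC}^a$-identify $L\ne\emptyset$. There is a nonempty $\sigma$ in $L$ such that every member $j$ of*
$$F=\{\theta(\sigma\wedge\tau)\mid\tau\text{ is in }L\}$$
*satisfies $W_j=^aL$. If $\theta$ $\mathrm{FEX}^a$-identifies $L$, then $\sigma$ can be chosen so that $F$ is also finite. If $\theta$ $\mathrm{EX}^a$-identifies $L$, it can be chosen so that $F$ is also a singleton.*

*Proof.* Suppose there is no such $\sigma$. Build a text for $L$ by alternately appending the next term of a fixed text for $L$ and a sequence $\tau$ in $L$. In the first case choose $\tau$ to produce an incorrect conjecture. In the second choose it to produce a conjecture that is incorrect or new. In the third choose it to produce a conjecture that is incorrect or different from the current one. The resulting text is not identified. ∎

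Such a $\sigma$ is called a *locking sequence*.

**Definition 1B** (after Angluin, 1980). An *$a$-tell-tale* for $L$ in a collection $\mathbf L$ is a finite $T\subseteq L$ such that $Y=^aL$ whenever $Y\in\mathbf L$ and $T\subseteq Y\subseteq L$.

If any total function $\mathrm{BC}^a$-identifies $\mathbf L$, then each $L\in\mathbf L$ has an $a$-tell-tale. For $L\neq\emptyset$, take the range of a locking sequence $\sigma$, and observe that $\sigma$ begins a text for each $Y$ with $\mathrm{rng}(\sigma)\subseteq Y\subseteq L$.

## 2. Promises and Oracles

As in OSW, the number $i$ describes the collection $[i]=\{W_j\mid j\in W_i\}$.

**Definition 2A.** (i) An *$A$-synthesizer* is a total $A$-recursive function $S:N\times\mathrm{SEQ}\to N$. We write $S_i(\sigma)$ for $S(i,\sigma)$.

(ii) A set $X\subseteq N$ is *$I$-performable in $A$* if there is an $A$-synthesizer $S$ such that $S_i$ $I$-identifies $[i]$ for every $i\in X$.

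With $A=\emptyset$ and $I=\mathrm{EX}$, this is OSW's performability on $[\cdot]$. The set $X$ expresses a promise about the input.

**Definition 2B.** (i) $\mathrm{ID}(J)=\{i\mid[i]\text{ is }J\text{-identifiable}\}$.

(ii) $\mathrm{TT}^a=\{i\mid\text{each member of }[i]\text{ has an }a\text{-tell-tale in }[i]\}$.

The promise $\mathrm{ID}(J)$ always refers to learners without an oracle. We have
$$\mathrm{ID}(\mathrm{EX}^a)\subseteq\mathrm{ID}(\mathrm{FEX}^a)\subseteq\mathrm{ID}(\mathrm{BC}^a)\subseteq\mathrm{TT}^a,\tag{1}$$
and each unstarred set is included in its starred counterpart. Our main result is the following.

**Proposition 2A.** *Let $A\subseteq N$ be arbitrary. For each promise $X$ and criterion $I$ in the table, $X$ is $I$-performable in $A$ if and only if the corresponding condition holds.*

| $X$ | $I=\mathrm{EX}$ or $\mathrm{FEX}$ | $I=\mathrm{EX}^*$ or $\mathrm{FEX}^*$ | $I=\mathrm{BC}^*$ |
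|---|---|---|---|
| $\mathrm{ID}(\mathrm{EX})$ or $\mathrm{ID}(\mathrm{FEX})$ | $A'\ge_T0''$ | $A'\ge_T0''$ | always |
| $\mathrm{ID}(\mathrm{EX}^*)$ or $\mathrm{ID}(\mathrm{FEX}^*)$ | never | $A'\ge_T0^{(4)}$ | always |
| $\mathrm{ID}(\mathrm{BC})$ or $\mathrm{TT}$ | $A\ge_TK$ and $A'\ge_T0'''$ | $A\ge_TK$ and $A'\ge_T0'''$ | $(A\oplus K)'\ge_T0'''$ |
| $\mathrm{ID}(\mathrm{BC}^*)$ or $\mathrm{TT}^*$ | never | $A\ge_TK$ and $A'\ge_T0^{(4)}$ | $A\oplus K\ge_T0''$ or $(A\oplus K)'\ge_T0^{(4)}$ |

The proof is completed in Section 8. Corollary 3A of OSW is the case $A=\emptyset$ of the first entry. Their theorem on pairs is sharpened in Proposition 4B.

Neither alternative in the last entry implies the other. The set $0''$ satisfies only the first. On the other hand, Friedberg's jump inversion theorem, relativized to $K$, gives $A\ge_TK$ with $A'\equiv_TA\oplus0''\equiv_T0^{(4)}$. This $A$ satisfies only the second, since $A\ge_T0''$ would give $A'\equiv_TA$.

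The same argument with $0'''$ in place of $0^{(4)}$ shows that TT is EX-performable in some oracle that does not compute $0''$. Thus r.e. descriptions behave differently from the arbitrary descriptions of Stephan and Terwijn (1999).

## 3. Performability with Finitely Many Anomalies

**Proposition 3A.** *There is a recursive synthesizer $S$ such that:*

(i) *$S_i$ $\mathrm{BC}^*$-identifies $[i]$ for every $i\in\mathrm{ID}(\mathrm{FEX}^*)$;*

(ii) *if $i\in\mathrm{ID}(\mathrm{FEX})$ and $t$ is a text for $L\in[i]$, then for almost all $n$, $W_{S_i(t[n])}$ is the union of $L$ and a finite set.*

The synthesizer does not search for a learner that fulfills the promise. Instead it finds conjectures that eventually agree with the target on each effective test of positive information. The promise ensures that one such test, together with finitely many data, is decisive.

**Definition 3A.** (i) $U_e=\{Y\subseteq N\mid D_v\subseteq Y\text{ for some }v\in W_e\}$.

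(ii) A pair $(u,e)$ *$a$-isolates* $L$ in $\mathbf L$ if $D_u\subseteq L$, $L\notin U_e$, and every $Y\in\mathbf L$ with $D_u\subseteq Y$ and $Y\notin U_e$ satisfies $Y=^aL$.

The relation $W_j\in U_e$ is r.e. in $j$ and $e$. Isolation is an effective form of the topological reading of tell-tales in de Brecht and Yamamoto (2010). (Compare also the characterization of identifiable r.e. collections in de Jongh and Kanazawa, 1996.) We need three lemmas.

**Lemma 3A.** *If $\mathbf L$ is $\mathrm{FEX}^a$-identifiable, then every nonempty $L\in\mathbf L$ is $a$-isolated in $\mathbf L$ by some pair.*

*Proof.* Let $\theta$ be a total recursive $\mathrm{FEX}^a$-learner for $\mathbf L$. Take $\sigma$ and a finite $F$ for $L$ from Lemma 1A. Choose $u$ with $D_u=\mathrm{rng}(\sigma)$, and $e$ with
$$U_e=\{Y\mid\theta(\sigma\wedge\tau)\notin F\text{ for some }\tau\text{ in }Y\}.$$
Then $L\notin U_e$. Suppose that $Y\in\mathbf L$, $D_u\subseteq Y$, and $Y\notin U_e$. On a text for $Y$ beginning with $\sigma$, almost all conjectures of $\theta$ lie in $F$. Some such conjecture $j$ has $W_j=^aY$. Since also $W_j=^aL$, we have $Y=^aL$. ∎

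The second lemma requires no promise.

**Lemma 3B.** *There is a $K$-synthesizer $G$ with the following property. Let $t$ be a text for $L\in[i]$, and put $Y_n=W_{G_i(t[n])}$. For each $e$ and almost all $n$,*
$$Y_n\in[i],\qquad\mathrm{rng}(t[n])\subseteq Y_n,\qquad Y_n\in U_e\iff L\in U_e.$$

*Proof.* Given $(i,\sigma)$, let $n=\mathrm{lh}(\sigma)$. Call $j$ a *candidate* if $j\le n$, $j\in W_i$, and $\sigma$ is in $W_j$. The *profile* of $j$ is the binary string $b_0\cdots b_n$ in which $b_d=1$ if and only if $W_j\in U_d$. The candidates and their profiles can be computed from $K$. Let $G_i(\sigma)$ be the least candidate among those with lexicographically least profile, and $0$ if there is no candidate.

Fix $e$ and an index $k\in W_i$ for $L$. Let $n\ge k,e$ be so large that $\mathrm{rng}(t[n])\in U_d$ for every $d\le e$ with $L\in U_d$. Then $k$ is a candidate at $t[n]$. Each $U_d$ is closed under supersets. So in positions $0,\ldots,e$, every candidate has a $1$ wherever $k$ has a $1$.

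If the chosen candidate differed from $k$ in one of these positions, its profile would therefore be lexicographically greater than that of $k$. This is impossible, so the two profiles agree in position $e$. ∎

The third lemma hides a limiting computation in finitely many errors. The idea goes back to Harrington's $\mathrm{BC}^*$-learner for the recursive functions (see Case and Smith, 1983).

**Lemma 3C.** *For every $(A\oplus K)$-synthesizer $G$ there is an $A$-synthesizer $S$ with the following property. For each $i$ and text $t$ there are numbers $m_n\to\infty$ such that, for almost all $n$, $W_{S_i(t[n])}$ is the union of $W_{G_i(t[m_n])}$ and a finite set. In particular, a set that is $\mathrm{BC}^*$-performable in $A\oplus K$ is $\mathrm{BC}^*$-performable in $A$.*

*Proof.* Fix a machine computing $G$ from the two oracles $A$ and $K$. Given $i$, $\sigma$, and a binary string $\alpha$, run it on each $(i,\sigma[m])$, $m\le\mathrm{lh}(\sigma)$, with $\alpha$ in place of $A$. Abandon any run that exceeds $\mathrm{lh}(\sigma)$ steps or queries the first oracle beyond $\alpha$. Let $H(i,\sigma,\alpha)$ be the output of the completed run with greatest $m$, and $0$ if there is none.

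The function $H$ is total and $K$-recursive, so it has a recursive approximation $H_s$. Let $S_i(\sigma)$ be an index for
$$\bigcup_sW_{H_s(i,\sigma,\alpha),\,s},$$
where $\alpha$ consists of the first $\mathrm{lh}(\sigma)$ bits of $A$. Such an index is computable from $A$.

The stages before the approximation settles contribute a finite set to the union. The remaining stages contribute exactly $W_{H(i,\sigma,\alpha)}$. Every completed run with this $\alpha$ gives the true value of $G$. Finally, for each fixed $m$, the run on $(i,t[m])$ is completed when $\sigma$ is any sufficiently long initial segment of $t$. Hence the greatest completed $m$ tends to infinity. ∎

*Proof of Proposition 3A.* Take $G$ from Lemma 3B. Let $i\in\mathrm{ID}(\mathrm{FEX}^a)$, and let $t$ be a text for $L\in[i]$. By Lemma 3A, some $(u,e)$ $a$-isolates $L$ in $[i]$. For almost all $n$ we have $Y_n\in[i]$, $D_u\subseteq Y_n$, and $Y_n\notin U_e$, and hence $Y_n=^aL$. Now apply Lemma 3C with $A=\emptyset$. The case $a=*$ gives (i), and the case $a=0$ gives (ii). ∎

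## 4. Convergent Synthesis

We turn to oracles that allow the synthesized learner to settle on a single conjecture.

**Proposition 4A.** (i) *If $A'\ge_T0''$, then $\mathrm{ID}(\mathrm{FEX})$ is $\mathrm{EX}$-performable in $A$.*

(ii) *If $A'\ge_T0^{(4)}$, then $\mathrm{ID}(\mathrm{FEX}^*)$ is $\mathrm{EX}^*$-performable in $A$.*

(iii) *If $A\ge_TK$ and $A'\ge_T0'''$, then $\mathrm{TT}$ is $\mathrm{EX}$-performable in $A$.*

(iv) *If $A\ge_TK$ and $A'\ge_T0^{(4)}$, then $\mathrm{TT}^*$ is $\mathrm{EX}^*$-performable in $A$.*

*Proof.* For (i) and (ii), let $Q(i,\langle j,u,e\rangle)$ be the relation
$$(\forall k)\,[\,(k\in W_i\text{ and }D_u\subseteq W_k)\to(W_k\in U_e\text{ or }W_k=^aW_j)\,].$$
Equality of languages is $\Pi_2$, and $=^*$ is $\Sigma_3$. Thus $Q$ is $\Pi_2$ for $a=0$ and $\Pi_4$ for $a=*$. In either case $Q\le_TA'$, so $Q$ has an $A$-recursive approximation $Q_n$.

Given $(i,\sigma)$ with $n=\mathrm{lh}(\sigma)$, find the least $c=\langle j,u,e\rangle\le n$ such that

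(a) $Q_n(i,c)$ holds;

(b) $D_u\subseteq\mathrm{rng}(\sigma)$;

(c) no $v\in W_{e,n}$ has $D_v\subseteq\mathrm{rng}(\sigma)$.

Conjecture $j$, or $0$ if there is no such $c$.

Let $i\in\mathrm{ID}(\mathrm{FEX}^a)$. Along a text for $L\in[i]$, and for each fixed $c$, the truth values of (a)–(c) converge to those of
$$Q(i,c),\qquad D_u\subseteq L,\qquad L\notin U_e.$$
By Lemma 3A some $c$ meets all three limiting conditions. The search therefore converges to the least such $c=\langle j,u,e\rangle$. Applying $Q(i,c)$ to an index $k\in W_i$ for $L$ gives $L=^aW_j$.

For (iii) and (iv), let $R(i,\langle j,u\rangle)$ be the relation
$$(\forall k)\,[\,(k\in W_i\text{ and }D_u\subseteq W_k\subseteq W_j)\to W_k=^aW_j\,].$$
This is $\Pi_3$ for $a=0$ and $\Pi_4$ for $a=*$, so it has an $A$-recursive approximation $R_n$. Conjecture the first component of the least $c=\langle j,u\rangle\le n$ such that $R_n(i,c)$ and $D_u\subseteq\mathrm{rng}(\sigma)\subseteq W_j$, or $0$ if there is none. The last inclusion is decidable in $K$, hence in $A$.

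Along a text for $L\in[i]$, the limiting conditions are $R(i,c)$ and $D_u\subseteq L\subseteq W_j$. If $i\in\mathrm{TT}^a$, they are met by an index and an $a$-tell-tale for $L$. The search converges to the least pair that meets them, and for that pair $L=^aW_j$. ∎

It follows that pairs are exactly as hard as arbitrary identifiable r.e. collections.

**Proposition 4B.** *The following are equivalent.*

(i) *$A$ is high.*

(ii) *$\mathrm{ID}(\mathrm{EX})$ is $\mathrm{EX}$-performable in $A$.*

(iii) *$\{i\mid\mathrm{card}(W_i)=2\}$ is $\mathrm{EX}$-performable in $A$.*

(iv) *$\{i\mid\mathrm{card}(W_i)=2\}$ is $\mathrm{EX}^*$-performable in $A$.*

*Proof.* Proposition 4A gives (i)⇒(ii). Every pair of languages is identifiable (see OSW, Section 3), so (ii)⇒(iii). Clearly (iii)⇒(iv).

Let $S$ witness (iv), and let $p$ be an index for $N$. Choose recursive $q$ and $d$ with $q(x)\ne p$,
$$W_{q(x)}=\{y\mid y<\mathrm{card}(W_x)\},\qquad W_{d(x)}=\{p,q(x)\}.$$
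Using $A'$, find a nonempty $\sigma$ such that $S_{d(x)}(\sigma\wedge\tau)=S_{d(x)}(\sigma)$ for all $\tau$. One exists by Lemma 1A. Since $\sigma$ begins a text for $N$, this conjecture names a cofinite set.

If $W_x$ is finite, then $\sigma$ cannot be in the finite language $W_{q(x)}$, for otherwise $S_{d(x)}$ would fail on a text for that language. If $W_x$ is infinite, then $\sigma$ is in $W_{q(x)}=N$. Since $K$ decides whether $\sigma$ is in $W_{q(x)}$, the oracle $A'$ decides whether $W_x$ is infinite. ∎

The last implication uses a familiar coding (compare Beros, 2014, Example 1.8). It is close to the theorems on high oracles of Adleman and Blum (1991) and Stephan and Terwijn (1999). The main content of the proposition is that the same oracles suffice for (ii).

## 5. Bounded Anomalies

The errors in Proposition 3A cannot be kept below a recursive bound, even one that depends on both the description and the data. We claim no novelty for the special case of a constant bound and no oracle; compare the lower bounds of Baliga, Case, and Jain (1999).

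**Definition 5A.** $X$ is *performable in $A$ with bounded anomalies* if there are an $A$-synthesizer $S$ and a total $A$-recursive function $b$ such that, for each $i\in X$ and each text $t$ for a language $L\in[i]$,
$$\mathrm{card}(W_{S_i(t[n])}\triangle L)\le b(i,t[n])\quad\text{for almost all }n.$$

**Proposition 5A.** *If $\mathrm{ID}(\mathrm{EX})$ is performable in $A$ with bounded anomalies, then some total $A$-recursive function agrees with each total recursive function at only finitely many arguments. In particular, $A$ is not recursive.*

*Proof.* Put $\mathrm{col}(r)=\{\langle r,z\rangle\mid z\in N\}$ and
$$Y_x=\{\langle r,z\rangle\mid\phi_x(0),\ldots,\phi_x(r)\text{ are defined and }z\le\phi_x(r)\}.$$
Choose recursive $d$ with
$$[d(x)]=\{Y_x\}\cup\{D_u\cup\mathrm{col}(r)\mid u,r\in N\}.$$

Each $Y_x$ is recursive, being finite if $\phi_x$ is not total, and it meets every column in a finite set. Consider the learner that conjectures a fixed index for $Y_x$ as long as its input $\sigma$ is in $Y_x$. Otherwise it takes the least $r$ maximizing $\mathrm{card}(\mathrm{rng}(\sigma)\cap\mathrm{col}(r))$, puts $D_u=\mathrm{rng}(\sigma)-\mathrm{col}(r)$, and conjectures an index for $D_u\cup\mathrm{col}(r)$ computed from $u$ and $r$. This learner shows that $d(x)\in\mathrm{ID}(\mathrm{EX})$.

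Let $S$ and $b$ be as in Definition 5A. List SEQ effectively as $\sigma_0,\sigma_1,\ldots$. For $r=\langle v,u\rangle$ put
$$\rho(r,m)=\sigma_v\wedge\langle r,0\rangle\wedge\cdots\wedge\langle r,m\rangle.$$
These are initial segments of a text for $\mathrm{rng}(\sigma_v)\cup\mathrm{col}(r)$. So for large $m$, the language conjectured by $S_{d(x)}$ on $\rho(r,m)$ contains almost all of $\mathrm{col}(r)$. By dovetailing, $A$ can therefore find a number $m=H(x,r)$ such that the language conjectured on $\rho(r,m)$ contains more than $b(d(x),\rho(r,m))$ numbers $\langle r,z\rangle$ with $z>m$. The function $H$ is total.

Let $g(u)$ code the finite table of values $H(x,\langle v,u\rangle)$ for $x,v\le u$. Suppose that a total recursive $f$ agrees with $g$ infinitely often. By the recursion theorem there is an $x$ such that $\phi_x(\langle v,u\rangle)$ is the $(x,v)$ entry of the table coded by $f(u)$, or $0$ if there is no such entry. Then $\phi_x$ is total.

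Given $\sigma_v$ in $Y_x$, choose $u\ge x,v$ with $f(u)=g(u)$. For $r=\langle v,u\rangle$ we have $\phi_x(r)=H(x,r)$. Hence $\rho(r,\phi_x(r))$ extends $\sigma_v$, is in $Y_x$, and produces a conjecture with more errors about $Y_x$ than $b$ permits. Alternating such extensions with an enumeration of $Y_x$ yields a text on which the bound fails infinitely often. This contradiction shows that $g$ has the required property. ∎

**Corollary 5A.** *For r.e. $A$, the following are equivalent: $A$ is high; $\mathrm{ID}(\mathrm{EX})$ is $\mathrm{BC}$-performable in $A$; $\mathrm{ID}(\mathrm{EX})$ is performable in $A$ with bounded anomalies.*

*Proof.* The first condition implies the second by Proposition 4A, and the second implies the third with $b=0$. A set that computes a function as in Proposition 5A is high or computes a diagonally nonrecursive function (Kjos-Hanssen, Merkle, and Stephan, 2011). By Arslanov's completeness criterion, an r.e. set of the latter kind computes $K$, and so is also high. ∎

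## 6. Vacillation

The oracles in Proposition 4A remain necessary when the synthesized learner may vacillate among finitely many anomalous conjectures. We shall extract numerical bounds from locking sequences, and the following lemma converts such bounds into jumps.

**Definition 6A.** A relation $B(x,k)$ is *single-valued* if for each $x$ it holds of at most one $k$. A total function $g$ *bounds* $B$ if $B(x,k)$ implies $k\le g(x)$.

**Lemma 6A.** *Let $n\ge1$. If every single-valued $\Pi_n$ relation is bounded by a $C$-recursive function, then $C\ge_T0^{(n+1)}$.*

*Proof.* A bound for "$x$ enters $K$ at exactly step $k$" computes $K$, so $C\ge_T0'$.

Suppose that $1\le m\le n$ and $C\ge_T0^{(m)}$. Put $Y=0^{(m-1)}$, and let $B(x,k)$ say that $k$ is the least $s$ with $W^Y_{x,s}=W^Y_x$. This relation is single-valued and $\Pi_m$. It is therefore decidable in $C$ and has a $C$-recursive bound $g$. Now $W_x^Y$ is finite if and only if $B(x,k)$ holds for some $k\le g(x)$. Hence $C\ge_TY''=0^{(m+1)}$. The lemma follows by induction. ∎

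**Proposition 6A.** (i) *If $\mathrm{ID}(\mathrm{EX})$ is $\mathrm{FEX}^*$-performable in $A$, then $A'\ge_T0''$.*

(ii) *If $\mathrm{ID}(\mathrm{EX}^*)$ is $\mathrm{FEX}^*$-performable in $A$, then $A'\ge_T0^{(4)}$.*

*Proof.* Take $(a,n)=(0,1)$ for (i), and $(a,n)=(*,3)$ for (ii). Let $B$ be single-valued and $\Pi_n$. There are uniformly r.e. sets $Z_{x,k}$ such that $Z_{x,k}$ is coinfinite if $B(x,k)$, and $Z_{x,k}=^aN$ otherwise. For $n=1$, enumerate nothing until $B(x,k)$ is refuted, and then enumerate everything. For $n=3$, use the $\Sigma_3$-completeness of cofiniteness.

Choose recursive $d$ so that $[d(x)]$ consists of $N$ and the languages
$$L_{k,m}=N-\{\langle k,c,z\rangle\mid c\in\{0,m+1\},\ z\notin Z_{x,k}\}\qquad(k,m\in N).$$
These are uniformly r.e.

We check that $d(x)\in\mathrm{ID}(\mathrm{EX}^a)$. If $B(x,k)$ holds for no $k$, a constant conjecture for $N$ succeeds. Otherwise fix the unique such $k$ and some $z\notin Z_{x,k}$. The members of $[d(x)]$ that contain $\langle k,0,z\rangle$ are all $=^aN$, and the others are the $L_{k,m}$. So a learner may conjecture $N$ once $\langle k,0,z\rangle$ has appeared. Until then it conjectures $L_{k,m}$ for the least $m$ such that $\langle k,m+1,z\rangle$ has not appeared.

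Let $S$ be the given $A$-synthesizer. Using $A'$, find a nonempty $\sigma$ and a finite $F$ such that $S_{d(x)}(\sigma\wedge\tau)\in F$ for all $\tau$. They exist by Lemma 1A applied to $N$. Let $g(x)$ be the greatest first coordinate of a triple occurring in $\sigma$.

Suppose that $B(x,k)$ and $k>g(x)$. Then $\sigma$ begins a text for every $L_{k,m}$. Each of these languages is therefore a finite variant of $W_j$ for some $j\in F$. This is impossible, since $L_{k,m}\ne^*L_{k,m'}$ for $m\ne m'$. Thus $g$ bounds $B$, and Lemma 6A applies with $C=A'$. ∎

The next proof uses a cylindrical version of a collection from Osherson and Weinstein (1982).

**Proposition 6B.** *If $\mathrm{ID}(\mathrm{BC})$ is $\mathrm{FEX}^*$-performable in $A$, then $A\ge_TK$.*

*Proof.* Put $\mathrm{cyl}(Y)=\{\langle x,z\rangle\mid x\in Y,\ z\in N\}$. The r.e. collection $\{\mathrm{cyl}(K\cup D_u)\mid u\in N\}$ is BC-identified by conjecturing $\mathrm{cyl}(K\cup D)$, where $D$ is the set of first coordinates seen so far. Hence some total $A$-recursive $\theta$ $\mathrm{FEX}^*$-identifies it.

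Take $\sigma$ and a finite $F$ for $\theta$ and $\mathrm{cyl}(K)$ from Lemma 1A. Then
$$x\notin K\iff\theta(\sigma\wedge\tau)\notin F\text{ for some }\tau\text{ in }\mathrm{cyl}(K\cup\{x\}).$$
For $x\in K$ the right side fails by the choice of $F$. For $x\notin K$ it holds because no member of $F$ names a finite variant of $\mathrm{cyl}(K\cup\{x\})$. So the complement of $K$ is r.e. in $A$. ∎

## 7. Behaviorally Correct Promises

Proposition 3A does not extend to collections that are only promised to be BC-identifiable.

**Proposition 7A.** *If $\mathrm{ID}(\mathrm{BC})$ is $\mathrm{BC}^*$-performable in $A$, then $(A\oplus K)'\ge_T0'''$.*

We state the construction separately, since Section 8 uses it again.

**Lemma 7A.** *Let $P(x,k)$ be $\Pi_2$. Let the sets $Z_{x,k}$ be uniformly r.e., and finite whenever $P(x,k)$ fails. There are uniformly r.e. languages $L_x$, $L_{x,k}$ and a recursive $d$, with $[d(x)]=\{L_x\}\cup\{L_{x,k}\mid k\in N\}$, such that:*

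(i) *$L_x$ contains every triple $\langle k,0,z\rangle$;*

(ii) *if $P(x,k)$, then $L_{x,k}=L_x-\{\langle k,0,z\rangle\mid z\notin Z_{x,k}\}$;*

(iii) *if at most one $k$ satisfies both $P(x,k)$ and $Z_{x,k}\ne^aN$, then $d(x)\in\mathrm{ID}(\mathrm{BC}^a)$.*

*Proof.* The construction is uniform in $x$, which we suppress. Let $c(k)\in N\cup\{\infty\}$ be the cardinality of an r.e. set, found effectively from $k$, that is infinite exactly when $P(k)$ holds. Put
$$L=\{\langle k,0,z\rangle\mid k,z\in N\}\cup\{\langle k,1,m\rangle\mid k,m\in N,\ m<c(k)\}.$$
Let $L^0\subseteq L^1\subseteq\cdots$ be an effective enumeration of $L$ by finite sets. Let $L_k$ consist of

(a) the triples $\langle k,0,z\rangle$ with $z\in Z_k$;

(b) the triples $\langle k,1,m\rangle$ with $m\in N$ and $m\le c(k)$;

(c) the triples with first coordinate other than $k$ that belong to some $L^s$ with $s\le c(k)$.

These languages are uniformly r.e. and satisfy (i) and (ii). If $P(k)$ fails, then $L_k$ is finite and contains $\langle k,1,c(k)\rangle\notin L$.

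For (iii), suppose first that there is no $k$ of the stated kind. On input $\sigma$, conjecture a program that enumerates $\mathrm{rng}(\sigma)$, waits for all of this set to appear in $L$, and then enumerates $L$. On a text for a finite set not included in $L$, almost all conjectures are exactly correct. Every other member of the collection is included in $L$ and is $=^aL$, and on its texts every conjecture names $L$.

Now suppose there is one such $k$. Fix $y=\langle k,0,z\rangle$ with $z\notin Z_k$. Modify the program so that, when $y\notin\mathrm{rng}(\sigma)$, it enumerates $L_k$ instead of $L$ after the wait. The learner is now correct on $L_k$. Finite sets not included in $L$ are handled as before. All remaining members contain $y$, so they too are eventually handled as before. ∎

Fix a recursive function $\mathrm{sec}$ such that
$$W_{\mathrm{sec}(k,j)}=\{z\mid\langle k,0,z\rangle\in W_j\}.$$

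*Proof of Proposition 7A.* Let $S$ be the given $A$-synthesizer, and put $C=A\oplus K$. Let $B$ be single-valued and $\Pi_2$. Apply Lemma 7A with $P=B$ and all $Z_{x,k}$ empty. Then $d(x)\in\mathrm{ID}(\mathrm{BC})$ for every $x$.

Using $C'$, search for a nonempty $\sigma$ in $L_x$ such that
$$W_{\mathrm{sec}(k,S_{d(x)}(\sigma\wedge\tau))}\text{ is infinite for all }k\text{ and all }\tau\text{ in }L_x.\tag{2}$$
The oracle $C$ decides whether $\tau$ is in $L_x$, and whether the displayed set has a member above a given number. So (2) is $\Pi_1$ relative to $C$, and $C'$ can test it. A locking sequence for $L_x$ satisfies (2) by Lemma 7A(i), so the search ends. Let $g(x)$ be the greatest first coordinate occurring in the sequence found.

Suppose that $B(x,k)$ and $k>g(x)$. Then $\sigma$ begins a text for $L_{x,k}\subseteq L_x$. By (2), every later conjecture on this text contains infinitely many triples $\langle k,0,z\rangle$, whereas $L_{x,k}$ contains none. This contradicts the choice of $S$. Hence $g$ bounds $B$, and Lemma 6A gives $C'\ge_T0'''$. ∎

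## 8. Behaviorally Correct Promises with Anomalies

It remains to establish the disjunction in the last entry of the table.

**Proposition 8A.** *The following are equivalent.*

(i) *$A\oplus K\ge_T0''$ or $(A\oplus K)'\ge_T0^{(4)}$.*

(ii) *$\mathrm{TT}^*$ is $\mathrm{BC}^*$-performable in $A$.*

(iii) *$\mathrm{ID}(\mathrm{BC}^*)$ is $\mathrm{BC}^*$-performable in $A$.*

For the lower bound we must recognize when a conjecture is almost included in a given coinfinite language. In general this is a $\Sigma_3$ question. The next lemma builds languages for which it is $\Sigma_2$, using restraints of the kind familiar from lowness constructions (see Soare, 1987).

**Lemma 8A.** *Let $P$ be a $\Pi_2$ set and $B(x,k)$ a $\Pi_3$ relation. There are uniformly r.e. sets $Z_{x,k}$ and a $\Sigma_2$ relation $E(x,k,y)$ such that:*

(i) *if $k\notin P$, then $Z_{x,k}$ is finite;*

(ii) *if $k\in P$ and $B(x,k)$ fails, then $Z_{x,k}$ is cofinite;*

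(iii) *if $B(x,k)$, then $Z_{x,k}$ is coinfinite, and $E(x,k,y)$ holds whenever $W_y-Z_{x,k}$ is finite;*

(iv) *if $E(x,k,y)$, then $W_y-Z_{x,k}$ is finite.*

*Proof.* We work uniformly in $x$ and $k$. Choose a recursive $h$ such that $B(x,k)$ fails exactly when some $W_{h(r)}$ is infinite. Choose a nondecreasing recursive sequence $c_s$ that is unbounded exactly when $k\in P$. Put
$$n_r(s)=\min\{\mathrm{card}(W_{h(r),s}),\ \max(c_s-r,0)\}.$$
Call $r$ *active at $s$* if $n_r(s+1)>n_r(s)$. Only numbers $r<c_{s+1}$ can be active at $s$, so the active numbers can be found effectively.

We enumerate $Z=Z_{x,k}$ in finite stages, starting with $Z^0=\emptyset$. For $q=\langle y,m\rangle$, let $p(q,s)$ be the least $z\ge m$ in $W_{y,s}-Z^s$. It is undefined if there is no such $z$.

*Stage $s$.* If no number is active, let $Z^{s+1}=Z^s$. Otherwise let $r$ be the least active number. Protect the $r$ least nonmembers of $Z^s$, and all defined values $p(q,s)$ with $q<r$. Form $Z^{s+1}$ by adding to $Z^s$ every unprotected $z\le s$.

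Let $E(x,k,y)$ be the $\Sigma_2$ statement
$$(\exists m,s_0)(\forall s\ge s_0)\,[\,p(\langle y,m\rangle,s)\text{ is undefined}\,].$$
It implies that every member of $W_y-Z$ is less than $m$, which gives (iv).

If $k\notin P$, then only finitely many $n_r$ ever become positive, and each is bounded. So only finitely many stages have an active number. This gives (i).

Under the hypothesis of (ii), some $r$ is active infinitely often. At each such stage $s$, at most $2r$ numbers $z\le s$ are left outside $Z^{s+1}$. Hence $Z$ has at most $2r$ nonmembers.

Finally, suppose $B(x,k)$. Then every $r$ is active only finitely often. Given $q$, choose $s_0$ such that no $r\le q$ is active at any stage $s\ge s_0$. The $q+1$ least nonmembers of $Z^{s_0}$ never enter $Z$. As $q$ is arbitrary, $Z$ is coinfinite.

Suppose also that all members of $W_y-Z$ are less than $m$. Take $q=\langle y,m\rangle$ and the corresponding $s_0$. If $p(q,s)$ is defined at a stage $s\ge s_0$, it does not enter $Z$ at that stage, so $p(q,s+1)$ is defined and no larger. The values would then settle on a member of $W_y-Z$ that is at least $m$. There is no such member. So $p(q,s)$ is undefined for all $s\ge s_0$, and $E(x,k,y)$ holds. This proves (iii). ∎

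*Proof of Proposition 8A.* Put $C=A\oplus K$.

(i)⇒(ii). By Lemma 3C it is enough to find a $C$-synthesizer. If $C'\ge_T0^{(4)}$, Proposition 4A(iv) provides one.

If $C\ge_T0''$, we use the critical languages of Kleinberg and Mullainathan (2024). With candidates defined as in Lemma 3B, call a candidate $j$ *critical* if $W_j\subseteq W_l$ for all candidates $l<j$. Conjecture the greatest critical candidate, or $0$ if there is none. This is computable from $0''$.

Let $i\in\mathrm{TT}^*$, and let $t$ be a text for $L=W_k$, where $k\in W_i$. For large $n$, the index $k$ is a candidate at $t[n]$, and every smaller candidate names a superset of $L$. So $k$ is critical, and the conjecture $j$ satisfies $\mathrm{rng}(t[n])\subseteq W_j\subseteq L$ and $W_j\in[i]$. Once a $*$-tell-tale for $L$ has appeared, it follows that $W_j=^*L$.

(ii)⇒(iii) follows from (1).

(iii)⇒(i). Let $S$ witness (iii), and assume $C\not\ge_T0''$. We show that $C'\ge_T0^{(4)}$.

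Let $f$ be a one–one $K$-recursive enumeration of $K'$. Following Dekker (1954), consider its nondeficiency stages,
$$P=\{s\mid(\forall r>s)\ f(r)>f(s)\}.$$
This is an infinite $\Pi_2$ set. It has no infinite subset r.e. in $C$. Otherwise, given $y$, the oracle $C$ could find $s\in P$ with $f(s)>y$, and then decide whether $y\in K'$ by inspecting $f(0),\ldots,f(s)$.

Let $B_0$ be any single-valued $\Pi_3$ relation. Let $B(x,k)$ say that, for some $k_0\le k$, $B_0(x,k_0)$ holds and $k$ is the least member of $P$ that is at least $k_0$. Then $B$ is single-valued and $\Pi_3$, and $B(x,k)$ implies $k\in P$. Any bound for $B$ is a bound for $B_0$.

Apply Lemma 8A to $P$ and $B$. Then apply Lemma 7A to the relation "$k\in P$" and the resulting sets $Z_{x,k}$. By Lemma 8A(ii), at most one $k\in P$ has $Z_{x,k}\ne^*N$. Hence $d(x)\in\mathrm{ID}(\mathrm{BC}^*)$ for every $x$. Define
$$V(x,\sigma)=\{k\mid E(x,k,\mathrm{sec}(k,S_{d(x)}(\sigma\wedge\tau)))\text{ for some }\tau\text{ in }L_x\}.$$
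Since $E$ is r.e. in $K$ and $S$ is recursive in $A$, these sets are uniformly r.e. in $C$.

We claim that $V(x,\sigma)$ is finite when $\sigma$ is a locking sequence for $S_{d(x)}$ on $L_x$. In that case $W_{\mathrm{sec}(k,S_{d(x)}(\sigma\wedge\tau))}$ is cofinite for every $k$ and every $\tau$ in $L_x$. If $k\in V(x,\sigma)$, then $Z_{x,k}$ is cofinite by Lemma 8A(iv), so $k\in P$ by Lemma 8A(i). Thus $V(x,\sigma)$ is a subset of $P$ that is r.e. in $C$, and the claim follows.

Given $x$, the oracle $C'$ can therefore find a sequence $\sigma$ in $L_x$ and a number $g(x)$ that bounds both the members of $V(x,\sigma)$ and the first coordinates occurring in $\sigma$. Indeed, this condition is $\Pi_1$ relative to $C$, and the claim shows that it can be met.

Suppose that $B(x,k)$ and $k>g(x)$. Then $k\in P$, so by Lemma 7A(ii), $\sigma$ begins a text for $L_{x,k}\subseteq L_x$. On this text some conjecture $j=S_{d(x)}(\sigma\wedge\tau)$ has $W_j=^*L_{x,k}$, and hence $W_{\mathrm{sec}(k,j)}=^*Z_{x,k}$. Lemma 8A(iii) now gives $k\in V(x,\sigma)$, contrary to $k>g(x)$.

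So $g$ bounds $B$, and therefore $B_0$. Lemma 6A yields $C'\ge_T0^{(4)}$. ∎

All the entries of the table can now be collected.

*Proof of Proposition 2A.* By (1), it suffices in each entry to prove sufficiency for the larger promise and the stricter criterion, and necessity for the smaller promise and the weaker criterion.

For the two entries marked "never," consider the r.e. collection $\{N\}\cup\{N-\{m\}\mid m\in N\}$. A constant learner $\mathrm{EX}^*$-identifies it. But $N$ has no $0$-tell-tale in it, so no total function even BC-identifies it.

In the other entries of the first two columns, sufficiency is Proposition 4A. Necessity in the first two rows is Proposition 6A. In the third row, Proposition 6B gives $A\ge_TK$, and Proposition 7A then gives $A'\ge_T0'''$. In the fourth row, use Propositions 6A(ii) and 6B, noting that $\mathrm{ID}(\mathrm{BC}^*)$ includes both $\mathrm{ID}(\mathrm{EX}^*)$ and $\mathrm{ID}(\mathrm{BC})$.

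In the last column, the first two entries follow from Proposition 3A. For the third, necessity is Proposition 7A. Sufficiency follows by applying Proposition 4A(iii) to $A\oplus K$ and then using Lemma 3C. The fourth entry is Proposition 8A. ∎

## 9. Concluding Remarks

One criterion from Definition 1A is missing from the columns of Proposition 2A, namely BC without anomalies. Corollary 5A determines the r.e. oracles in which $\mathrm{ID}(\mathrm{EX})$ is BC-performable. For arbitrary oracles we have shown only that highness is sufficient and that the condition of Proposition 5A is necessary. We leave the exact class undetermined.

Our oracles remain available while the synthesized learner reads its text. One could instead allow the oracle only during synthesis, and require the result to be an ordinary program. The necessary conditions proved here apply to that model as well, but the constructions of Section 4 do not carry over. It would be of interest to obtain the corresponding table.
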